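# Polynomial-time blind identification of the visible channels of an arbitrary FIR system with sub-Gaussian inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algebraic methods for the blind identification of underdetermined convolutive mixtures rely on rank conditions for a block-Hankel structured cumulant tensor. We prove a finite-sample guarantee that needs no rank, genericity or separation condition. Consider a real FIR system with $M$ outputs, order at most $L$, any number of independent i.i.d. sub-Gaussian inputs, and Gaussian noise with memory at most $L$. Call an input $\alpha$-visible if a linear filter on $L+1$ consecutive outputs can explain a fraction $\alpha$ of its variance. We recover the channel of every $\alpha$-visible input whose kurtosis is bounded away from zero, up to delay and scale and with error $\varepsilon$ after whitening. No spurious channel is returned. If no two kurtoses have opposite signs, this takes $O(d^2\log d)$ windows of dimension $d=M(3L+1)$ and $d^{O(1)}$ operations. The exponent is absolute: $\alpha$, $\varepsilon$ and the bounds on the inputs affect only the leading constants. With mixed signs the cost is polynomial for fixed $\alpha$ and fixed input bounds. In the first case the sample size grows as $\varepsilon^{-O(1/\alpha)}$, and an exponent of this order is necessary.**

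***Index Terms*—tensors, blind system identification, block-Hankel structure, independent component analysis, underdetermined system, sample complexity.**

## I. Introduction

Blind system identification (BSI) asks for the channels of a linear system when only its outputs are observed. For independent inputs, a standard approach is to decompose a cumulant tensor [2]–[5]. Van Eeghem, Sørensen and De Lathauwer [1] exploit two block-Hankel factors of the fourth-order cumulant of a finite impulse response (FIR) system. Under three rank conditions they prove uniqueness and recover the channels algebraically from the exact cumulant, even with more inputs than outputs.

Such guarantees leave a basic question open. A user cannot choose the channels and often knows neither their number nor their exact order. Rank conditions may fail or nearly fail, and even a well-conditioned system can have a cumulant with infinitely many decompositions (Section V). The output *distribution* still determines the channels of the non-Gaussian inputs [6]. Which channels can be computed efficiently from a finite record, if nothing is assumed about the system?

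Earlier algorithmic results concern instantaneous mixtures in dimension $d$. The method of [7] and the robust methods of [8], [9] need algebraic nondegeneracy, and the costs in [8], [9] depend on a corresponding condition number. The closest result without such a hypothesis is due to Ma, Shi and Steurer [11, Theorem 1.6], improving on [10]. They recover arbitrary unit vectors with frame bound $\sigma$ from the equally weighted sum of their high tensor powers, in time $d^{\mathrm{poly}((\log\sigma)/\varepsilon)}$. The exponent of $d$ therefore grows with both the overcompleteness and the accuracy. Schramm and Steurer [12] give a fast, noise-tolerant method for nearly orthonormal components and ask about the overcomplete case.

We show that, for sub-Gaussian inputs with nonzero kurtosis, an input that a *nonblind* linear receiver can partly recover can be identified *blindly* in polynomial time. When the kurtoses share a sign, the exponent of $d$ is an absolute constant. To our knowledge this is new even for instantaneous mixtures.

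The proof has two ingredients. The first is a subspace method that produces a short list containing all large components of an overcomplete positive fourth-order tensor, whether or not its decomposition is unique. It builds on the Gaussian rounding and spectral clipping of [11], [12]. The new step is a random compression that isolates a component with a probability independent of $d$.

The second ingredient turns each candidate into true channels. We integrate derivatives of the log moment generating function along a circle. The resulting tensors contain a bounded number of columns exactly, with positive integer weights. Derivatives away from the origin were used in [13], [14], [8]. Zero lines of the characteristic function, which are normal to the mixing columns, are used for a planar model in [15]. Locating zeros through contour integrals and power sums goes back to [16].

Section II states the model and the main theorem. Section III introduces the contour tensors, Section IV gives the algorithms and proves the theorem, and Section V contains an example and the lower bound.

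### A. Notation

Vectors, matrices and tensors are written $\mathbf a$, $\mathbf A$ and $\mathcal A$. The outer product is $\circ$, and $\mathbf a^{\circ m}$ is the $m$th outer power. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The sine of the angle between two lines is $\sin(\mathbf a,\mathbf b)$. For a random vector, $\|\mathbf u\|_{L^2}^2=\mathbb E\|\mathbf u\|^2$.

The letter $c$ denotes absolute constants. The letter $C$ denotes constants that depend only on the parameters indicated, and never on the dimensions. Both may change from line to line. We count operations in exact real arithmetic, allowing elementary functions, Gaussian random numbers and symmetric eigenvalue decompositions at cubic cost.

### B. Fourth-Order Tensors and Gaussian Matrices

We view fourth-order tensors as self-adjoint operators on the space of symmetric $d\times d$ matrices. Thus $\mathbf A\circ\mathbf A$ maps $\mathbf U$ to $\langle\mathbf A,\mathbf U\rangle\mathbf A$, and $\mathcal I$ is the identity. A tensor $\mathcal X=\sum_k\mathbf A_k\circ\mathbf A_k\succeq0$ is the covariance of a centered Gaussian matrix $\mathbf G$. We put
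$$\sigma(\mathcal X)=\mathbb E\,\mathbf G^2=\sum_k\mathbf A_k^2 .$$
The map $\sigma$ is linear and order preserving, and $\sigma(\mathcal I)=\frac{d+1}{2}\mathbf I$. We use two known inequalities.

**Theorem I.1** ([17, Theorem 4.1]). *If $\mathbf G$ is a centered Gaussian symmetric $d\times d$ matrix with $\mathbb E\,\mathbf G^2\preceq\lambda\mathbf I$, then $\Pr\{\lambda_{\max}(\mathbf G)\ge t\}\le d\,e^{-t^2/2\lambda}$ for $t\geq 0$.*

**Theorem I.2** (Rudelson; see [18, Theorem 5.48]). *Let $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^D$ be i.i.d. with second moment matrix $\mathbf B$, and let $\delta^2=c\,n^{-1}\log(2D)\,\mathbb E\max_t\|\mathbf u_t\|^2$. Then*
$$\mathbb E\Big\|\frac1n\sum_t\mathbf u_t\mathbf u_t^T-\mathbf B\Big\|\le\max(\|\mathbf B\|^{1/2}\delta,\delta^2).$$

We also use the median-of-means estimator. For a variable with second moment at most $B$, it attains error $\delta$ with probability $1-p$ from $c\lceil B\delta^{-2}\rceil\log(2/p)$ samples.

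## II. Blind System Identification

### A. Model

Consider the real system
$$\mathbf y(n)=\sum_{r=1}^R\sum_{l=0}^L\mathbf h_r(l)s_r(n-l)+\mathbf v(n)\in\mathbb R^M,$$
with $\mathbf h_r(l)=\mathbf 0$ outside $0\le l\le L$. The number $R$ is unknown, and $L$ is any upper bound on the order. We assume the following.

1) The variables $s_r(n)$ are independent and, for each $r$, identically distributed. They have mean zero and variance one, and $\mathbb E\,e^{ts_r(n)}\le e^{K^2t^2/2}$ for all real $t$, where $K\ge1$. Their laws are otherwise unknown.

2) The noise is centered, stationary, Gaussian and independent of the inputs. It is uncorrelated at lags above $L$. Its covariance is unknown and may be zero.

The kurtosis $\gamma_r=\mathbb E\,s_r(n)^4-3$ satisfies $|\gamma_r|\le16K^4$. Binary, PAM and uniform inputs satisfy 1) and all have negative kurtosis.

Stack $\mathbf y(-L),\dots,\mathbf y(2L)$ into a *window* of dimension $d=M(3L+1)$:
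$$\bar{\mathbf y}=\sum_{r=1}^R\sum_{j=-2L}^{2L}\mathbf h_r^{(j)}s_r(-j)+\bar{\mathbf v}. \tag{1}$$
The block of $\mathbf h_r^{(j)}$ at time $t$ is $\mathbf h_r(t+j)$, so these columns form a banded block-Hankel matrix. A column with $|j|\le L$ is *complete*: it is the whole $r$th channel, padded with zeros. Every other column vanishes at the middle times $0,\dots,L$. Windows taken $4L+1$ samples apart are independent, so a record of length $(4L+1)n$ provides $n$ independent windows.

Let $\boldsymbol\Sigma$ be the covariance of $\bar{\mathbf y}$. If it is singular we work in its range, which contains all columns and almost surely all windows. We measure errors after whitening:
$$\sin_\Sigma(\mathbf q,\mathbf h)=\sin(\boldsymbol\Sigma^{-1/2}\mathbf q,\boldsymbol\Sigma^{-1/2}\mathbf h).$$
Columns satisfy $\|\boldsymbol\Sigma^{-1/2}\mathbf h\|\le1$. Hence $\sin_\Sigma(\mathbf q,\mathbf h)\le\varepsilon$ implies that a multiple of $\mathbf q$ is within $\varepsilon\|\boldsymbol\Sigma\|^{1/2}$ of $\mathbf h$.

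The *visibility* $\alpha_r$ of input $r$ is the largest squared correlation between one of its symbols and a linear combination of the entries of $\mathbf y(0),\dots,\mathbf y(L)$. Overestimating $L$ cannot decrease it.

The natural size of $\alpha_r$ is $M/R$. Indeed, the best squared correlations of all symbols with a block of $W$ outputs sum to at most $MW$, with equality if there is no noise and the block has nonsingular covariance. Letting $W\to\infty$ gives $\sum_r\alpha_r\le M$. In the case of equality, $W=L+1$ gives $\sum_r\alpha_r>M/2$.

### B. Main Result

We call a finite list of nonzero vectors an *$(\alpha,\kappa,\varepsilon)$-identification* if:

- for every $r$ with $\alpha_r\ge\alpha$ and $|\gamma_r|\ge\kappa$, some listed $\mathbf q$ satisfies $\sin_\Sigma(\mathbf q,\mathbf h_r^{(j)})\le\varepsilon$ for some $|j|\le L$;
- every listed $\mathbf q$ satisfies $\sin_\Sigma(\mathbf q,\mathbf h_r^{(j)})\le\varepsilon$ for some $r$ and some $|j|\le L$.

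A channel may appear several times, with different delays and scales.

**Theorem II.1.** *Let $K\ge1$ and $\alpha,\kappa\in(0,1]$. There is a constant $C=C(K,\kappa,\alpha)$ with the following property. For every system satisfying 1) and 2) and every $\varepsilon\in(0,1)$, a randomized algorithm that is given $K,\kappa,\alpha,\varepsilon,L$ and one output record returns an $(\alpha,\kappa,\varepsilon)$-identification with probability at least $0.9$, at the following cost.*

*(a) If all $\gamma_r\ge0$ or all $\gamma_r\le0$, it uses*
$$C\,d^2\log(2d)\,\varepsilon^{-cK^4/(\kappa\alpha)}\ \text{ windows and }\ C\,d^{\,c}\varepsilon^{-C}\ \text{ operations,}$$
*where $c$ is an absolute constant.*

*(b) Without a restriction on the signs, it uses $C(d/\varepsilon)^C$ windows and operations.*

The bounds do not involve $R$. Channels may share zeros, be linearly dependent or be arbitrarily close to one another. Any number of inputs below the thresholds $\alpha$ and $\kappa$ may be present, and they cause no error floor.

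## III. Identifiability from Contour Tensors

After approximate whitening, (1) takes the form
$$\mathbf x=\sum_i\mathbf a_is_i+\mathbf n,\qquad \mathrm{Cov}(\mathbf x)\preceq\mathbf I, \tag{2}$$
where $\mathbf n$ is Gaussian and the $s_i$ are independent, with kurtoses $\gamma_i$. In particular, $\sum_i\mathbf a_i\mathbf a_i^T\preceq\mathbf I$. Put $f_i(z)=\mathbb E\,e^{zs_i}$. For $\mathbf u\in\mathbb C^d$,
$$F(\mathbf u):=\mathbb E\,e^{\mathbf u^T\mathbf x}=e^{\mathbf u^T\mathrm{Cov}(\mathbf n)\mathbf u/2}\prod_if_i(\mathbf a_i^T\mathbf u),\qquad |F(\mathbf u)|\le e^{K^2\|\mathrm{Re}\,\mathbf u\|^2/2}. \tag{3}$$

### A. Zeros

Let $\mathscr F$ be the set of entire functions with $f(0)=1$ and $|f(z)|\le e^{K^2|z|^2/2}$. It contains each $f_i$, and it contains $z\mapsto F(z\mathbf w)$ for every real unit vector $\mathbf w$. By Montel's theorem it is compact under locally uniform convergence. Set
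$$\rho=5K/\sqrt\kappa .$$

**Lemma III.1.**

*(i) A function in $\mathscr F$ has at most $3K^2\tau^2$ zeros in $|z|\le\tau$. In particular, it has none in $|z|\le1/(2K)$.*

*(ii) If $|\gamma_i|\ge\kappa$, then $f_i$ has a zero in $|z|\le\rho$.*

*(iii) For each $\tau_0>0$ there is $\mu=\mu(K,\tau_0)>0$ such that every $f\in\mathscr F$ satisfies $|f|\ge\mu$ on some circle $|z|=\tau$ with $\tau\in[\tau_0,2\tau_0]$.*

*Proof.* Jensen's formula on the circle of radius $2\tau$ bounds the number of zeros by $2K^2\tau^2/\log2$, which gives (i).

If $f_i$ has no zero in $|z|\le\rho$, then $\log f_i$ is holomorphic there, vanishes at $0$, and has real part at most $K^2\rho^2/2$. Carathéodory's inequality for its fourth Taylor coefficient gives $|\gamma_i|/24\le K^2/\rho^2=\kappa/25$. This proves (ii).

The functional $f\mapsto\max_{\tau\in[\tau_0,2\tau_0]}\min_{|z|=\tau}|f(z)|$ is continuous on $\mathscr F$, and it is positive by (i). Compactness gives (iii). □

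### B. An Exact Decomposition With Few Terms

Let $\mathbf w$ be a real unit vector such that $F(z\mathbf w)\ne0$ on $|z|=\tau$. For $m\ge1$, define the *contour tensor*
$$\mathcal Z_m=\frac{(-1)^{m-1}}{(m-1)!}\,\frac1{2\pi\mathrm i}\oint_{|z|=\tau}z^{m-1}\,(\nabla^m\log F)(z\mathbf w)\,dz. \tag{4}$$
The integrand does not depend on a branch of the logarithm.

**Proposition III.2.** *Let $\nu_i$ be the number of zeros of $f_i$ in $|\zeta|<\tau|\mathbf a_i^T\mathbf w|$, counted with multiplicity. For $\nu_i>0$, put $\mathbf q_i=\mathbf a_i/(\mathbf a_i^T\mathbf w)$. Then*
$$\mathcal Z_m=\sum_{i:\,\nu_i>0}\nu_i\,\mathbf q_i^{\circ m}\qquad\text{for all }m\ge1. \tag{5}$$
*Moreover, $N:=\sum_i\nu_i\le3K^2\tau^2$ and $1\le\|\mathbf q_i\|\le2K\tau$.*

*Proof.* Put $t_i=\mathbf a_i^T\mathbf w$. By (3), $(\nabla^m\log F)(z\mathbf w)$ is a polynomial in $z$ plus
$$\sum_i(\log f_i)^{(m)}(t_iz)\,\mathbf a_i^{\circ m}.$$
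The polynomial and the terms with $t_i=0$ integrate to zero. At a zero $\zeta$ of $f_i$ of multiplicity $\nu$, the singular part of $(\log f_i)^{(m)}(t_iz)$ is
$$\frac{\nu\,(-1)^{m-1}(m-1)!}{t_i^m\,(z-\zeta/t_i)^m}.$$
The residue of $z^{m-1}/(z-z_0)^m$ at $z_0$ is $1$, so (5) follows.

The integer $N$ counts the zeros of $F(z\mathbf w)$ inside the circle, and Lemma III.1(i) bounds it. The same lemma gives $\tau|t_i|>1/(2K)$ when $\nu_i>0$. The bounds on $\|\mathbf q_i\|$ follow from $\|\mathbf a_i\|\le1$ and $\mathbf w^T\mathbf q_i=1$. □

A cumulant tensor contains every column, with weights that may cancel. The tensor (5) contains a number of columns that is independent of $d$ and $R$, and its weights are positive. By Lemma III.1(ii), it contains every column with $|\gamma_i|\ge\kappa$ and $\tau|\mathbf a_i^T\mathbf w|>\rho$. It remains to find a direction $\mathbf w$ correlated with each visible column, and to make (5) stable.

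## IV. Algorithms for BSI

### A. Isolating Subspace Method

Let $\mathbf G$ be a centered Gaussian symmetric matrix whose covariance $\mathcal X$ is known and satisfies
$$0\preceq\mathcal X\preceq\mathcal I,\qquad\sigma(\mathcal X)\preceq\mathbf I. \tag{6}$$
Suppose that $\mathbf G$ contains a term $\beta g\,\mathbf e\mathbf e^T$, with $g$ standard normal. Theorem I.1 guarantees that this term dominates only when $g$ is of order $\beta^{-1}\sqrt{\log d}$, which takes $d^{O(1/\beta^2)}$ draws. The following two compressions remove $\beta$ from the exponent.

---
**Algorithm 1:** One trial of the isolating subspace method.

**Data:** $\mathcal X$ satisfying (6), and parameters $\beta,\theta$.
**Result:** A bounded number of unit vectors.

1. Draw a copy $\mathbf G_1$ of $\mathbf G$. Let $\mathbf P$ be its spectral projector for $[\theta,\infty)$.
2. With $\mathbf P$ fixed, compute $\mathbf S=\mathbb E(\mathbf{PGP})^2$ from $\mathcal X$.
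3. Draw an independent copy $\mathbf G_2$. For each integer power $\lambda$ of $1.1$ in $[\beta^2/4,\,1.21]$:
   - let $\mathbf Q$ be $\mathbf P$ minus the spectral projector of $\mathbf S$ for $(\lambda,\infty)$;
   - return a unit eigenvector for the largest eigenvalue of $\mathbf Q\mathbf G_2\mathbf Q$.
---

**Lemma IV.1.** *For $\beta,\delta\in(0,1)$ there are $\theta$ and $C$, depending only on $\beta$ and $\delta$, with the following property. Suppose that (6) holds and that*
$$\mathcal X\succeq\beta^2\,\mathbf E\circ\mathbf E,\qquad\|\mathbf E-\mathbf e\mathbf e^T\|_F\le1/\theta$$
*for a symmetric matrix $\mathbf E$ and a unit vector $\mathbf e$. Then, with probability at least $d^{-1.96}/C$, Algorithm 1 returns a vector $\mathbf w$ with $\sin(\mathbf w,\mathbf e)\le\delta$.*

*Proof.* The constants in $O(\cdot)$ depend only on $\beta$, and $\theta\ge2$ will be chosen large. Put
$$\mathbf J=\mathbf I-\mathbf e\mathbf e^T,\quad\xi=\mathbf e^T\mathbf G\mathbf e,\quad\omega=\mathbb E\,\xi^2,\quad\mathbf A=\mathbb E[\xi\mathbf G]/\sqrt\omega .$$
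The hypotheses give $\beta^2/4\le\omega\le1$ and $\mathbf e^T\mathbf A\mathbf e=\sqrt\omega$. Also $\|\mathbf A\|_F\le1$, by $\mathcal X\preceq\mathcal I$ and the Cauchy–Schwarz inequality.

*Step 1: the first compression isolates $\mathbf e$.* We may write $\mathbf G_1=\beta g\mathbf E+\mathbf H$, where $g$ is standard normal, $\mathbf H$ is independent of $g$, and $\mathbb E\,\mathbf H^2\preceq\mathbf I$. Consider the event that $t:=\beta g\in[2\theta,3\theta]$ and
$$\|\mathbf H\mathbf e\|^2+\|\mathbf H\mathbf J\mathbf G\mathbf e\|_{L^2}^2+\|\mathbf H\mathbf J\mathbf A\|_F^2\le6.$$
Here and below, $L^2$ norms are taken over the independent matrix $\mathbf G$ only. The left side has expectation at most $3$. By Markov's inequality, the event has a positive probability bounded below in terms of $\beta$ and $\theta$. We condition on an outcome in it.

Write $\mathbf G_1=t\,\mathbf e\mathbf e^T+\mathbf H'$. Since $\|\mathbf H'-\mathbf H\|\le3$, each of the three norms is at most $6$ when $\mathbf H$ is replaced by $\mathbf H'$. For every vector $\mathbf u$, the definition of $\mathbf P$ gives
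$$\theta\|\mathbf P\mathbf u\|\le\|\mathbf G_1\mathbf u\|,\qquad\theta\|\mathbf u-\mathbf P\mathbf u\|\le\|(\mathbf G_1-t\mathbf I)\mathbf u\|.$$
As $\mathbf G_1\mathbf J=\mathbf H'\mathbf J$ and $(\mathbf G_1-t\mathbf I)\mathbf e=\mathbf H'\mathbf e$, we obtain
$$\|\mathbf e-\mathbf P\mathbf e\|,\quad\|\mathbf P\mathbf J\mathbf G\mathbf e\|_{L^2},\quad\|\mathbf P\mathbf J\mathbf A\|_F\ \le\ 6/\theta. \tag{7}$$

*Step 2: the second compression lowers the variance to about $\omega$.* Let $\bar{\mathbf G}=\mathbf{PGP}$ and
$$\mathbf r=\bar{\mathbf G}\mathbf e-\xi\mathbf e=\mathbf P\mathbf G(\mathbf P\mathbf e-\mathbf e)+\xi(\mathbf P\mathbf e-\mathbf e)+\mathbf P\mathbf J\mathbf G\mathbf e.$$
By (6) and (7), $\|\mathbf r\|_{L^2}\le18/\theta$. Now
$$\mathbf S\mathbf e=\mathbb E[\bar{\mathbf G}(\xi\mathbf e+\mathbf r)]=\omega\mathbf e+\mathbb E[\xi\mathbf r]+\mathbb E[\bar{\mathbf G}\mathbf r].$$
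Since $\omega\le1$ and $\mathbb E\,\bar{\mathbf G}^2\preceq\mathbf I$, each of the last two terms has norm at most $\|\mathbf r\|_{L^2}$. Hence $\|\mathbf S\mathbf e-\omega\mathbf e\|\le36/\theta$.

One of the values $\lambda$ in the algorithm lies in $[1.1\omega,1.21\omega]$. Fix it. The component of $\mathbf e$ in the eigenspaces of $\mathbf S$ above $\lambda$ has norm at most $360/(\theta\omega)$. Since $\mathbf S=\mathbf{PSP}$, the matrix $\mathbf Q$ is an orthogonal projector with $\mathbf{QP}=\mathbf Q$. Therefore
$$\|\mathbf e-\mathbf Q\mathbf e\|=O(1/\theta),\qquad\mathbb E(\mathbf{QGQ})^2\preceq\mathbf{QSQ}\preceq\lambda\mathbf I. \tag{8}$$
From $\mathbf A=\sqrt\omega\,\mathbf e\mathbf e^T+\mathbf J\mathbf A+\mathbf e\mathbf e^T\mathbf A\mathbf J$, together with (7) and (8), we also get
$$\|\mathbf{QAQ}-\sqrt\omega\,\mathbf e\mathbf e^T\|=O(1/\theta). \tag{9}$$

*Step 3: rounding.* Let $g'=\mathbf e^T\mathbf G_2\mathbf e/\sqrt\omega$. Gaussian regression gives $\mathbf Q\mathbf G_2\mathbf Q=g'\,\mathbf{QAQ}+\mathbf H''$, where $\mathbf H''$ is centered, Gaussian and independent of $g'$. By (8), $\mathbb E\,\mathbf H''^2\preceq\lambda\mathbf I$. Theorem I.1 and Markov's inequality show that, with probability at least $1/2$,
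$$\lambda_{\max}(\mathbf H'')\le\sqrt{2\lambda\log(4d)},\qquad\|\mathbf H''\mathbf e\|\le2\sqrt\lambda .$$
Independently, $g'\ge\max\{\theta,\sqrt{3.9\log(4d)}\}$ with probability at least $d^{-1.96}/C$. On these events, (9) gives $\mathbf Q\mathbf G_2\mathbf Q/(g'\sqrt\omega)=\mathbf e\mathbf e^T+\mathbf B$, where for large $\theta$
$$\lambda_{\max}(\mathbf B)\le\sqrt{2.42/3.9}+O(1/\theta)\le0.8,\qquad\|\mathbf B\mathbf e\|=O(1/\theta).$$
The largest eigenvalue of $\mathbf e\mathbf e^T+\mathbf B$ is then at least $0.9$. Multiplying its eigenvector equation by $(\mathbf J\mathbf w)^T$ yields
$$0.9\|\mathbf J\mathbf w\|^2\le\|\mathbf B\mathbf e\|\,\|\mathbf J\mathbf w\|+0.8\|\mathbf J\mathbf w\|^2.$$
Thus $\sin(\mathbf w,\mathbf e)=\|\mathbf J\mathbf w\|=O(1/\theta)$, which is at most $\delta$ for large $\theta$. □

The lemma yields a result on tensors that involves no uniqueness condition.

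**Theorem IV.2.** *For $\beta,\delta\in(0,1)$ there are $\eta>0$ and $C$, depending only on $\beta$ and $\delta$, and a randomized algorithm that maps a tensor $\widehat{\mathcal T}$ to at most $Cd^2$ unit vectors in $Cd^{\,c}$ operations, with the following property. Suppose that*
$$\|\widehat{\mathcal T}-\mathcal T\|\le\eta,\qquad\mathcal T=\sum_i\mathbf b_i^{\circ4},\qquad\sum_i\mathbf b_i\mathbf b_i^T\preceq\mathbf I.$$
*Then, with probability at least $0.99$, every $\mathbf b_i$ with $\|\mathbf b_i\|^2\ge\beta$ satisfies $\sin(\mathbf w,\mathbf b_i)\le\delta$ for some returned $\mathbf w$.*

*Proof.* Take $\theta$ from Lemma IV.1 for $\beta'=\beta/2$ and $\delta$, and put $\eta=2(\beta'/\theta)^2$. We first find a tensor $\mathcal X$ that satisfies (6) and
$$\mathcal X\succeq(\widehat{\mathcal T}-\eta\mathcal I)/4. \tag{10}$$
We have $\sigma(\mathcal T)\preceq\mathbf I$. Also $\mathcal T\preceq\mathcal I$, because $\sum_i(\mathbf b_i^T\mathbf U\mathbf b_i)^2\le\sum_i\|\mathbf U\mathbf b_i\|^2\le\|\mathbf U\|_F^2$. Hence every $\mathcal X$ between $\mathcal T/4$ and $\mathcal T/4+\mathcal I/(2d)$ is feasible. The feasible set is convex, contains a Frobenius ball of radius $1/(4d)$, and lies in one of radius $d$. Eigenvalue decompositions provide a separation oracle, so the ellipsoid method [19] finds $\mathcal X$ in $Cd^{\,c}$ operations. If it finds no point within this bound, we return the empty list.

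Let $\|\mathbf b_i\|^2\ge\beta$ and $\mathbf e=\mathbf b_i/\|\mathbf b_i\|$. By (10),
$$\mathcal X+\tfrac\eta2\mathcal I\succeq\mathcal T/4\succeq\beta'^2\,\mathbf e^{\circ4}.$$
Recall that $\mathbf M\mathbf M^T\succeq\mathbf u\mathbf u^T$ implies $\mathbf u=\mathbf M\mathbf z$ with $\|\mathbf z\|\le1$. Applying this to $[\mathcal X^{1/2},\sqrt{\eta/2}\,\mathcal I]$ gives
$$\beta'\mathbf e\mathbf e^T=\mathcal X^{1/2}\mathbf U+\sqrt{\eta/2}\,\mathbf U',\qquad\|\mathbf U\|_F^2+\|\mathbf U'\|_F^2\le1.$$
The matrix $\mathbf E=\mathcal X^{1/2}\mathbf U/\beta'$ therefore satisfies the hypotheses of Lemma IV.1.

Run Algorithm 1 independently $C_1d^2$ times, with parameters $\beta',\theta$. There are at most $d/\beta$ vectors to find. The probability of missing one is at most $(d/\beta)\exp(-C_1d^{0.04}/C)$, which is below $0.01$ for a suitable $C_1=C_1(\beta,\delta)$. □

### B. Contour Method

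The list of Theorem IV.2 can contain false directions. No method based on the fourth-order cumulant alone can always remove them, as Section V shows. We use (5) instead. Below, $\tau_0\ge1$ and $N_0=\lfloor12K^2\tau_0^2\rfloor$.

---
**Algorithm 2:** The contour method.

**Data:** Samples of $\mathbf x$, a unit vector $\mathbf w$, and parameters $\tau_0,\delta$.
**Result:** At most $N_0$ estimated columns.

1. Find $\tau\in[\tau_0,2\tau_0]$ with $|F(z\mathbf w)|\ge\mu/2$ on $|z|=\tau$.
2. From fresh samples, compute a real symmetric $\widehat{\mathbf Z}$ with $\|\widehat{\mathbf Z}-\mathcal Z_2\|\le\delta$.
   - Let $N$ be the element of $\{0,\dots,N_0\}$ nearest to $\mathbf w^T\widehat{\mathbf Z}\mathbf w$. Stop if $N=0$.
   - Let $V$ be the span of the $\min(N_0,d)$ leading eigenvectors of $\widehat{\mathbf Z}$.
3. From fresh samples, estimate to accuracy $\delta$ the entries of $\mathcal Z_1,\dots,\mathcal Z_{2N}$ in an orthonormal basis of $V$.
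4. Search a $\delta$-net of the ball of radius $4K\tau_0$ in $V$. Return the $N$-tuple $(\widehat{\mathbf q}_j)$ whose power sums $\sum_j\widehat{\mathbf q}_j^{\circ m}$ have the smallest maximal deviation from these entries.
---

**Proposition IV.3.** *Let $\varepsilon,p\in(0,1/2)$, and let $\mathbf w$ be any unit vector chosen independently of the samples. With $C=C(K,\tau_0)$, Algorithm 2 can be run with $Cd^2\log(d/p)\,\varepsilon^{-5N_0}$ samples of (2) and $Cd^{\,c}\varepsilon^{-C}\log^2(1/p)$ operations so that, with probability at least $1-p$:*

*(i) every returned vector $\widehat{\mathbf q}$ satisfies $\sin(\widehat{\mathbf q},\mathbf a_i)\le\varepsilon$ for some nonzero column $\mathbf a_i$;*

*(ii) every column with $|\gamma_i|\ge\kappa$ and $\tau_0|\mathbf a_i^T\mathbf w|>\rho$ is approximated in this sense.*

*Proof.* We first bound the cost of estimation. For real unit vectors $\mathbf u_1,\dots,\mathbf u_k$, with $0\le k\le2N_0+1$ and $|z|\le2\tau_0$, consider
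$$\partial_{\mathbf u_1}\cdots\partial_{\mathbf u_k}F(z\mathbf w)=\mathbb E\big[(\mathbf u_1^T\mathbf x)\cdots(\mathbf u_k^T\mathbf x)\,e^{z\mathbf w^T\mathbf x}\big]. \tag{11}$$
By (3) and Hölder's inequality, the variable in brackets has second moment at most $C$. So (11) can be estimated by median-of-means. For $k\le2N_0$ it is bounded by $C$ and $C$-Lipschitz in $z$.

In step 1, estimate $F(z\mathbf w)$ on a polar grid and select the radius with the largest estimated minimum modulus. By Lemma III.1(iii) and the Lipschitz bound, a sufficiently small constant mesh and accuracy suffice.

On the selected circle, each entry of $\nabla^m\log F$, for $m\le2N_0$, is a fixed polynomial in the quantities (11), divided by $F^m$. It is therefore $C$-Lipschitz in $z$. It changes by at most $C\delta'$ when those quantities are perturbed by $\delta'\le\mu/4$. A Riemann sum with $\lceil1/\delta'\rceil$ nodes thus gives each entry of (4) to within $C\delta'$.

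We take $\delta'=\delta/(Cd)$ in step 2 and $\delta'=\delta/C$ in step 3. At most $Cd^3/\delta$ values are estimated. By a union bound, all estimates are accurate with probability $1-p$ if we use
$$Cd^2\delta^{-2}\log\frac d{\delta p} \tag{12}$$
samples. We assume this event from now on.

By (5), $\mathbf w^T\mathcal Z_2\mathbf w=\sum_i\nu_i\le N_0$, so step 2 finds the correct $N$ when $\delta<1/2$. The matrix $\mathcal Z_2$ is positive semidefinite of rank at most $N_0$. For a unit vector $\mathbf u\perp V$, Weyl's inequality gives $\mathbf u^T\widehat{\mathbf Z}\mathbf u\le\delta$, and hence $\mathbf u^T\mathcal Z_2\mathbf u\le2\delta$. Every $\mathbf q_i$ in (5) is thus within $\sqrt{2\delta}$ of $V$.

List the projections of these vectors onto $V$, with multiplicities $\nu_i$, as $\bar{\mathbf q}_1,\dots,\bar{\mathbf q}_N$. Step 3 estimates their power sums. Rounding them to the net gives a tuple with deviation at most $C\delta$. Consequently, the power sums of $(\bar{\mathbf q}_k)$ and of the minimizer $(\widehat{\mathbf q}_j)$ agree to within $C\delta$ in all orders $0,\dots,2N$.

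The polynomial $\mathbf u\mapsto\prod_j\|\mathbf u-\widehat{\mathbf q}_j\|^2$ on $V$ has degree $2N$ and bounded coefficients, and it vanishes at every $\widehat{\mathbf q}_j$. Hence
$$\sum_{k=1}^N\prod_{j=1}^N\|\bar{\mathbf q}_k-\widehat{\mathbf q}_j\|^2\le C\delta.$$
Each $\bar{\mathbf q}_k$ is therefore within $(C\delta)^{1/(2N)}$ of some $\widehat{\mathbf q}_j$. Exchanging the two tuples gives the converse.

Choose $\delta=(\varepsilon/C)^{2N_0}$. The Hausdorff distance between $\{\mathbf q_i\}$ and $\{\widehat{\mathbf q}_j\}$ is then at most $\varepsilon$. Since $\|\mathbf q_i\|\ge1$, this gives (i), and Lemma III.1(ii) gives (ii). The sample bound follows from (12). The search has at most $(C/\delta)^{N_0^2}$ cases, independently of $d$. □

### C. Proof of Theorem II.1

In this subsection, $C=C(K,\kappa,\alpha)$. Each stage uses its own independent windows.

*1) Whitening.* By (3), an exactly whitened window has $\mathbb E\|\cdot\|^4\le16K^4d^2$. Markov's inequality in the Frobenius norm shows that the sample covariance $\widehat{\boldsymbol\Sigma}$ of $Cd^2$ windows lies between $\frac23\boldsymbol\Sigma$ and $\frac43\boldsymbol\Sigma$ with probability $0.99$. Put $\widetilde{\boldsymbol\Sigma}=\frac32\widehat{\boldsymbol\Sigma}$, so that
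$$\boldsymbol\Sigma\preceq\widetilde{\boldsymbol\Sigma}\preceq2\boldsymbol\Sigma. \tag{13}$$
Then $\mathbf x=\widetilde{\boldsymbol\Sigma}^{-1/2}\bar{\mathbf y}$ has the form (2).

Let $U$ be the space of vectors supported at the middle times $0,\dots,L$, and let $\boldsymbol\Pi$ be the orthogonal projector onto $\widetilde{\boldsymbol\Sigma}^{1/2}U$. For a column $\mathbf a=\widetilde{\boldsymbol\Sigma}^{-1/2}\mathbf h$,
$$\|\boldsymbol\Pi\mathbf a\|=\max\{\mathbf u^T\mathbf h:\ \mathbf u\in U,\ \mathbf u^T\widetilde{\boldsymbol\Sigma}\mathbf u\le1\}.$$
Thus $\boldsymbol\Pi\mathbf a=\mathbf 0$ for each incomplete column. By (13), every input with $\alpha_r\ge\alpha$ has a complete column with
$$1\ge\|\mathbf a\|^2\ge\|\boldsymbol\Pi\mathbf a\|^2\ge\alpha/2. \tag{14}$$
We call a column a *target* if it satisfies (14) and its kurtosis has modulus at least $\kappa$. There are at most $2d/\alpha$ targets.

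*2) Candidate directions in case (a).* The fourth-order cumulant of $\mathbf x$ is $\mathcal C_4=\sum_i\gamma_i\mathbf a_i^{\circ4}$. For the appropriate sign,
$$\pm\frac{\mathcal C_4}{16K^4}=\sum_i\mathbf b_i^{\circ4},\qquad\mathbf b_i=\Big(\frac{|\gamma_i|}{16K^4}\Big)^{1/4}\mathbf a_i .$$
These vectors satisfy $\sum_i\mathbf b_i\mathbf b_i^T\preceq\mathbf I$, and targets have $\|\mathbf b_i\|^2\ge\beta:=\alpha\sqrt\kappa/(8K^2)$.

Theorem IV.2 needs $\mathcal C_4$ only to constant accuracy in operator norm. With $\mathbf R=\mathrm{Cov}(\mathbf x)$,
$$\mathcal C_4\mathbf U=\mathrm{Cov}(\mathbf x\mathbf x^T)\mathbf U-2\mathbf{RUR}.$$
As above, $Cd^2$ samples estimate $\mathbf R$ to any fixed accuracy. The operator $\mathrm{Cov}(\mathbf x\mathbf x^T)$ has norm at most $2+16K^4$. It is the second moment of $(\mathbf x\mathbf x^T-\mathbf x'\mathbf x'^T)/\sqrt2$, where $\mathbf x'$ is an independent copy.

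For a standard Gaussian vector $\mathbf g$, (3) gives
$$\mathbb E\,e^{\|\mathbf x\|^2/4K^2}=\mathbb E\,F\big(\mathbf g/(\sqrt2K)\big)\le2^{d/2}.$$
It follows that $\mathbb E\max_{t\le n}\|\mathbf x_t\|^4\le C(d+\log n)^2$. By Theorem I.2 and Markov's inequality, $Cd^2\log(2d)$ samples give the required accuracy with probability $0.99$.

Apply Theorem IV.2 with $\delta=1/2$, once for each sign. With probability $0.99$, the union of the two lists contains, for each target $\mathbf a$, a unit vector $\mathbf w$ with $|\mathbf a^T\mathbf w|>\sqrt\alpha/2$. Set $\tau_0=2\rho/\sqrt\alpha$. Then $\tau_0|\mathbf a^T\mathbf w|>\rho$ and $N_0\le1200K^4/(\kappa\alpha)$.

*3) Candidate directions in case (b).* Let $\mathbf e$ be the unit direction of a target. The function $F(z\mathbf e)$ belongs to $\mathscr F$ and has a zero in $|z|\le\rho\sqrt{2/\alpha}$. We claim that some cumulant of $\mathbf e^T\mathbf x$ of order $3\le k\le k_0$ has modulus at least $2b$, where $k_0$ and $b>0$ depend only on $K,\kappa,\alpha$.

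If not, compactness gives a function in $\mathscr F$ that has a zero and whose logarithm is a quadratic polynomial near the origin. The identity theorem excludes this, proving the claim.

For $3\le k\le k_0$, the cumulant tensor is $\mathcal C_k=\sum_i\kappa_{i,k}\mathbf a_i^{\circ k}$, with $|\kappa_{i,k}|\le C$. For every tensor $\mathcal U$ of order $m\ge1$, we have $\sum_i\langle\mathcal U,\mathbf a_i^{\circ m}\rangle^2\le\|\mathcal U\|_F^2$. Thus each unfolding of $\mathcal C_k$ into two nonempty groups of modes has spectral norm at most $C$.

With $Cd^{k_0}\log(2d)$ samples we obtain, with probability $0.99$, symmetric estimates $\widehat{\mathcal C}_k$ with Frobenius error at most $b$. Their unfoldings are also bounded by $C$.

Take the order $k$ supplied by the claim. Contract $\widehat{\mathcal C}_k$ with a standard Gaussian tensor of order $k-2$, and separate the component of that tensor along $\mathbf e^{\circ(k-2)}$. The resulting matrix is $g\mathbf A+\mathbf H$, where $g$ is standard normal, $\mathbf H$ is an independent centered Gaussian matrix, and
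$$\|\mathbf A\|_F\le C,\qquad|\mathbf e^T\mathbf A\mathbf e|\ge b,\qquad\mathbb E\,\mathbf H^2\preceq C\mathbf I.$$
By Theorem I.1 applied to $\pm\mathbf H$, we have $\|\mathbf H/g\|\le b/4$ with probability at least $(2d)^{-C}$.

On this event, $\mathbf B=\mathbf A+\mathbf H/g$ satisfies $\|\mathbf B\|\le C$ and $|\mathbf e^T\mathbf B\mathbf e|\ge3b/4$. By Weyl's inequality it has at most $16\|\mathbf A\|_F^2/b^2$ eigenvalues of modulus at least $b/2$. Their eigenvectors carry squared mass at least $b/(4C)$ of $\mathbf e$. One of them therefore has inner product at least $b'$ with $\mathbf e$ in modulus, where $b'=b'(K,\kappa,\alpha)\in(0,1]$.

For each $k\le k_0$ with $k\ge3$, we list an orthonormal eigenbasis of each of $(2d)^C$ independent contractions. With probability $0.99$, every target has such a vector in the list. Set $\tau_0=2\rho/(b'\sqrt\alpha)$. Again, $\tau_0|\mathbf a^T\mathbf w|>\rho$ for that vector $\mathbf w$.

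*4) Identification.* In either case, run Algorithm 2 on every candidate, with accuracy $\varepsilon'=\varepsilon\sqrt\alpha/5$ and with $p$ equal to $0.01$ divided by the length of the list. All candidates can share the same three batches of samples. By Proposition IV.3, with probability $0.99$, every returned vector approximates a column and every target is approximated.

Normalize the returned vectors. Each is then within $\sqrt2\varepsilon'$ of a normalized column, up to sign. Keep those with $\|\boldsymbol\Pi\widehat{\mathbf q}\|\ge\sqrt\alpha/3$. By (14), this keeps the approximations of targets. It discards the approximations of incomplete columns, since $\sqrt2\varepsilon'<\sqrt\alpha/3$.

Finally, return $\widetilde{\boldsymbol\Sigma}^{1/2}\widehat{\mathbf q}$ for each vector kept. By (13), the error in $\sin_\Sigma$ is at most $\sqrt2\varepsilon'\le\varepsilon$. The failure probabilities sum to less than $0.1$, and the costs of the stages give (a) and (b). □

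## V. Example and Lower Bound

### A. A System That the Fourth-Order Cumulant Does Not Identify

Let $\mathbf U(z)$ be any real paraunitary $2\times2$ FIR filter of order $L$. Take three equiprobable $\pm1$ inputs, no noise, and the channels
$$\mathbf U(z)\,\sqrt{2/3}\,\big[\cos(\phi+\pi r/3),\ \sin(\phi+\pi r/3)\big]^T,\qquad r=1,2,3.$$
The sums $\sum_r\cos^2(x+\pi r/3)$ and $\sum_r\cos^4(x+\pi r/3)$ are constant in $x$. Hence no output cumulant of order at most four depends on $\phi$, and the Hankel-structured decomposition of [1] is not unique.

The output is white, so each visibility equals $2/3$. Theorem II.1(a) recovers all three channels, with constants that do not depend on $L$ or $\mathbf U$.

### B. Dependence on the Accuracy

The exponent of $1/\varepsilon$ in Theorem II.1(a) has the correct order in $\alpha$. We use moment matching, as in lower bounds for Gaussian mixtures [22]. An exponential lower bound for underdetermined mixtures in low dimension appears in [21].

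**Proposition V.1.** *Let $R\ge2$, $\alpha=1/(3R)$ and $\varepsilon\le1/(11R^2)$. Suppose that an estimator returns an $(\alpha,1,\varepsilon)$-identification with probability $0.9$ for all systems with $M=2$, $L=0$, $R$ equiprobable $\pm1$ inputs and standard Gaussian noise. Then it needs at least $\varepsilon^{-1/(3\alpha)}/C(\alpha)$ samples.*

*Proof.* Put $t=11R^2\varepsilon\le1$. For $\phi\in\{\pi/3,2\pi/3\}$, take
$$\mathbf h_r=R^{-1/2}[1,\ tx_r]^T,\qquad x_r=\cos\frac{2\pi r+\phi}R .$$
In both systems $\mathbf I\preceq\boldsymbol\Sigma\preceq3\mathbf I$, so every $\alpha_r\ge1/(3R)$.

The largest $x_r$ of the first system exceeds every $x_r$ of the second by at least $2/(3R^2)$. Its channel therefore makes a Euclidean sine of at least $t/(3R^2)>2\sqrt3\,\varepsilon$ with every channel of the second system. Euclidean sines are at most $\sqrt3$ times whitened sines. Hence no list identifies both systems.

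Let $\varphi$ be the standard normal density. One observation has density
$$\mathbb E\Big[\varphi\Big(y_1-R^{-1/2}\sum_rs_r\Big)\,\varphi\Big(y_2-tR^{-1/2}\sum_rx_rs_r\Big)\Big].$$
Its $j$th Taylor coefficient in $t$ is a symmetric polynomial of degree $j$ in the $x_r$, and hence a polynomial in their first $j$ power sums. For $j<R$, these power sums do not depend on $\phi$. The Taylor remainder has $L^1$ norm at most $C(R)t^R$.

The laws of $n$ observations thus have total variation distance at most $nC(R)\varepsilon^R$. Success on both systems requires this distance to be at least $0.8$. □

We prove no lower bound in $d$. For comparison, Auddy and Yuan [20] show that low-degree polynomial methods need about $d^2$ samples already for square instantaneous mixtures.

## VI. Conclusions

For real FIR systems with sub-Gaussian i.i.d. inputs, visibility can replace rank and genericity conditions. The channel of every input whose visibility and kurtosis are bounded away from zero can be recovered in polynomial time, whatever the other channels are. When the kurtoses share a sign, nearly quadratically many windows suffice, and the exponent of the dimension in the running time is absolute.

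The result concerns complexity, and we make no claim of practical speed. The constants grow rapidly as $\alpha$ decreases, and some are obtained by compactness. Since at most $M/\alpha$ inputs are $\alpha$-visible, the method of [1] remains preferable for generic systems with on the order of $M^2$ inputs of comparable power. We have not treated heavier tails, nor determined the best exponent for mixed signs.

## References

[1] F. Van Eeghem, M. Sørensen, and L. De Lathauwer, "Tensor decompositions with several block-Hankel factors and application in blind system identification," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[2] P. Comon and C. Jutten, Eds., *Handbook of Blind Source Separation*. Academic Press, 2010.

[3] L. Tong, "Identification of multichannel MA parameters using higher-order statistics," *Signal Processing*, vol. 53, 1996.

[4] J. Liang and Z. Ding, "Blind MIMO system identification based on cumulant subspace decomposition," *IEEE Trans. Signal Process.*, vol. 51, 2003.

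[5] Y. Yu and A. Petropulu, "PARAFAC-based blind estimation of possibly underdetermined convolutive MIMO systems," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[6] J. Eriksson and V. Koivunen, "Identifiability, separability, and uniqueness of linear ICA models," *IEEE Signal Process. Lett.*, vol. 11, 2004.

[7] L. De Lathauwer, J. Castaing, and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[8] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014.

[9] S. B. Hopkins, T. Schramm, and J. Shi, "A robust spectral algorithm for overcomplete tensor decomposition," in *Proc. COLT*, 2019.

[10] B. Barak, J. A. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *Proc. STOC*, 2015.

[11] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016; arXiv:1610.01980.

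[12] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," in *Proc. COLT*, 2017.

[13] A. Yeredor, "Blind source separation via the second characteristic function," *Signal Processing*, vol. 80, 2000.

[14] P. Comon and M. Rajih, "Blind identification of under-determined mixtures based on the characteristic function," *Signal Processing*, vol. 86, 2006.

[15] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun, and Y. Bi, "Identifiable but hard to estimate: Rotation in equally spaced overcomplete ICA," arXiv:2611.11852, 2026.

[16] L. M. Delves and J. N. Lyness, "A numerical method for locating the zeros of an analytic function," *Math. Comp.*, vol. 21, 1967.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[18] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

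[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] A. Auddy and M. Yuan, "Large-dimensional independent component analysis: Statistical optimality and computational tractability," *Ann. Statist.*, vol. 53, 2025.

[21] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss, "The more, the merrier: The blessing of dimensionality for learning large Gaussian mixtures," in *Proc. COLT*, 2014.

[22] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.
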